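\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\newtheorem{condition}{Condition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tz}{\tilde z}
\newcommand{\ta}{\tilde a}
\allowdisplaybreaks

\title{Locating the Benign Overfitting Transition for Transformers in Vision:\\ Critical Constant, Test Loss, and Quadratic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a Transformer with one softmax self-attention layer and a linear readout, trained by gradient descent on $N$ samples of signal--noise data. Its test loss is known to be small when $N\cdot\SNR^2$ exceeds a large constant, and of constant order when $N\cdot\SNR^2$ is below a much smaller one. The second statement assumes that one noise token is far stronger than the others, and near the transition both require dimension of order $N^6$. This work locates the transition. For identically distributed noise tokens it occurs exactly at $N\cdot\SNR^2=2$, for every number $M$ of tokens. Below this value the test loss stays at $\log 2+o(1)$ while the training loss is driven to $\epsilon$. Above it the test loss is $\epsilon^{(2M-1)/M^2+o(1)}$. For the unequal noise profile studied previously, our benign and harmful ranges meet exactly when $M=2$, and up to a factor $1+O(M^{-1/2})$ in general. Near the transition, dimension $N^2\,\mathrm{polylog}(d/\epsilon)$ suffices for all of these results.
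\end{abstract}

\section{Introduction}

Transformers \cite{vaswani} and their vision variant, the ViT \cite{dosovitskiy}, are often trained until the training loss is nearly zero, and they may still predict well on new data. This behavior is called \emph{benign overfitting} \cite{bartlett}. In an attention layer it depends on a feedback loop. Tokens that receive attention are learned faster by the value matrix, and tokens with larger values attract more attention. The loop can settle on a token that carries the label or on a token that is pure noise.

Jiang, Huang, Zhang, Suzuki and Nie \cite{jiang} analyzed this loop for a two-layer Transformer whose query, key and value matrices are all trained from random initialization. They proved that the test loss is $o(1)$ if $N\cdot\SNR^2$ is above a large constant and $\Theta(1)$ if it is below a small one. Here $N$ is the sample size and $\SNR$ is the signal-to-noise ratio. With $M$ tokens, the constants in their proofs are at least $1500M^3$ and at most $4$. It was therefore unknown whether the test loss decreases gradually in between or jumps, and where a jump would occur. They also assume that one noise token is $5\sqrt M$ times stronger than the rest, and they name this as a limitation of their method.

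We study the same network and the same training algorithm. Our contributions are the following.
\begin{itemize}
\item We find the critical constant. With identically distributed noise tokens, the limiting test loss jumps from $\log2$ to $0$ at $N\cdot\SNR^2=2$. No dominant noise token is needed. For the noise profile of \cite{jiang}, the gap between the two regimes shrinks from a factor $375M^3$ to a factor that is at most $3$ and tends to $1$ as $M$ grows.
\item We determine the test loss in both regimes. It is $\log 2+o(1)$ in the harmful regime, and we find its exact exponent in the benign regime.
\item We reduce the dimension required near the transition from $\widetilde\Omega(N^6\epsilon^{-4})$ to $N^2\,\mathrm{polylog}(d/\epsilon)$, where $\epsilon$ is the target training loss. The main tools are an entrywise approximation of the attention logits along the whole trajectory, and an energy inequality that does not depend on which noise token is selected.
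\end{itemize}

\section{Related Work}

\paragraph{Benign overfitting in neural networks.}
The signal--noise analysis used here goes back to work on convolutional networks \cite{cao,kou}. The closest result to ours is \cite{jiang}. Zhang, Wu, Li and Liu \cite{zhang25} consider a two-token variant with flipped labels, again under conditions on the order of $N\cdot\SNR^2$. Zhang, Ding, Fu, Zhang and Wang \cite{zhang26} extend the benign regime to adversarial training. They allow identically distributed noise tokens and keep the dimension requirements of \cite{jiang}. For single-query attention with label noise, Magen et al.\ \cite{magen} identify the order $\SNR\asymp N^{-1/2}$ for margin maximizers and analyze two steps of gradient descent. Sakamoto and Sato \cite{sakamoto} study token selection with a fixed readout. None of these works gives a critical constant. We do not treat label noise.

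\paragraph{Optimization of Transformers.}
Gradient descent moves attention toward tokens with high values \cite{tarzanagh}. Vashisht and Ramaswamy \cite{vashisht} reduce a simplified attention model to two scalar equations and show that faster query--key learning sharpens attention. We use two known ideas: gradient descent on a product of matrices acts as preconditioned descent on the product \cite{arora}, and factors with a large initialization move little \cite{chizat}. From \cite{jiang} we take the idea of following the queries, keys and scalar values of the training tokens in stages. That paper also observes that squared query and key norms drive the logits.

\section{Problem Setup}

This section describes the data, the network and the training algorithm. All three follow \cite{jiang}, except that the ratio $C_p$ below is arbitrary.

\textbf{Notations.} We let $N\to\infty$ with $M\ge2$ and $C_p\ge1$ fixed. All other parameters may depend on $N$. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. The positive constants $c,C$ may change from line to line.

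\begin{definition}[\textbf{Data Generation Model}]
Let $\bm\mu_+,\bm\mu_-\in\mathbb R^d$ be orthogonal vectors of common norm $\|\bm\mu\|_2>0$, and let $\bm\Pi$ be the projection onto their orthogonal complement. A sample $(\bm X,y)\sim D$, with $\bm X=(\bm x_1,\dots,\bm x_M)^\top$, is drawn as follows.
\begin{enumerate}
\item The label $y$ is uniform on $\{\pm1\}$, and the signal token is $\bm x_1=\bm\mu_y$.
\item Independently, the noise tokens are $\bm x_2\sim\mathcal N(0,C_p^2\sigma_p^2\bm\Pi)$ and $\bm x_j\sim\mathcal N(0,\sigma_p^2\bm\Pi)$ for $j\ge3$.
\end{enumerate}
\end{definition}

We put $\SNR=\|\bm\mu\|_2/(\sigma_p\sqrt d)$. The noise is called \emph{homogeneous} if all noise tokens have the same law, that is, if $C_p=1$ or $M=2$. The choice in \cite{jiang} is $C_p=5\sqrt M$.

\textbf{Two-layer Transformer.} With $\bm\varphi$ the softmax, the network is
\[
f(\bm X,\theta)=\frac1M\sum_{l=1}^M\bm\varphi(\bm x_l^\top\bm W_Q\bm W_K^\top\bm X^\top)\bm X\bm W_V\bm w_O .
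\]
The vector $\bm w_O\in\mathbb R^{d_v}$ is fixed. The trainable weights $\theta$ are $\bm W_Q,\bm W_K\in\mathbb R^{d\times d_h}$ and $\bm W_V\in\mathbb R^{d\times d_v}$.

\textbf{Training algorithm.} Let $\ell(z)=\log(1+e^{-z})$. For $N$ independent samples, the training loss and the test loss are
\[
L_S(\theta)=\frac1N\sum_{n=1}^N\ell(y_nf(\bm X_n,\theta)),\qquad L_D(\theta)=\mathbb E_{(\bm X,y)\sim D}\,\ell(yf(\bm X,\theta)).
\]
We run $\theta(t+1)=\theta(t)-\eta\nabla L_S(\theta(t))$. The initial entries are independent, with law $\mathcal N(0,\sigma_h^2)$ in $\bm W_Q,\bm W_K$ and $\mathcal N(0,\sigma_V^2)$ in $\bm W_V$.

\section{Main Results}

Our results hold under the following condition.

\begin{condition}\label{cond}
Let $\epsilon=o(1)$ be the target training loss. Put $\Lambda=\log(d/\epsilon)$ and $R=\max\{\|\bm\mu\|_2,\sigma_p\sqrt d\}$. Suppose that:
(1) $d\ge d_h$, $N=\omega(\log d)$ and $\|\bm w_O\|_2=\Theta(1)$.
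(2) $\sigma_h^2=\omega\big(N\Lambda^6/(\sigma_p^2d\,d_h)\big)$ and $\sigma_h^2=o\big(R^{-2}d_h^{-1/2}\Lambda^{-1/2}\big)$.
(3) $\sigma_V=O(R^{-1}d_h^{-1/4}\Lambda^{-1/2})$.
(4) $\eta=O(R^{-2}d_h^{-1/2}\Lambda^{-2})$.
\end{condition}

Item (2) can be met exactly when $d_h=\omega(N^2\Lambda^{13}\max\{1,\SNR^4\})$. Condition 4.1 of \cite{jiang}, with failure probability $1/d$, implies Condition~\ref{cond} once its unspecified logarithmic factors are taken large enough.

We next define two constants $\Gamma_-\le\Gamma_+$. For homogeneous noise,
\[
\Gamma_-=\Gamma_+=2C_p^2 .
\]
For $M\ge3$ and $C_p>1$,
\begin{equation}\label{eq:Gamma}
\begin{gathered}
\Gamma_+=2(M-1)C_p^2,\qquad \Gamma_-=2C_p^2\max\{1,(M-1)(1-2\psi)\},\\
\text{where}\quad\psi=\frac1{C_p}\sqrt{1+\frac{5\log(5MC_p)}{M-1}} .
\end{gathered}
\end{equation}

\begin{theorem}[\textbf{Benign Overfitting}]\label{thm:benign}
Under Condition~\ref{cond}, suppose that $\liminf N\cdot\SNR^2>\Gamma_+$. Then there is $T=\Theta(\eta^{-1}\epsilon^{-1}\|\bm\mu\|_2^{-2})$ such that, for large $N$, with probability at least $1-d^{-1}$:
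\begin{enumerate}
\item The training loss satisfies $c\epsilon\le L_S(\theta(T))\le\epsilon$.
\item The test loss satisfies $L_D(\theta(T))=\epsilon^{(2M-1)/M^2+o(1)}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[\textbf{Harmful Overfitting}]\label{thm:harmful}
Under Condition~\ref{cond}, suppose that $\limsup N\cdot\SNR^2<\Gamma_-$. Then there is $T=\Theta(N\eta^{-1}\epsilon^{-1}\sigma_p^{-2}d^{-1})$ such that, for large $N$, with probability at least $1-d^{-1}$:
\begin{enumerate}
\item The training loss satisfies $L_S(\theta(T))\le\epsilon$.
\item The test loss satisfies $L_D(\theta(t))=\log2+o(1)$, uniformly over $0\le t\le T$.
\end{enumerate}
\end{theorem}

For homogeneous noise the two theorems cover every limiting value of $N\cdot\SNR^2$ other than $2C_p^2$. Below the threshold, early stopping does not help.

As in \cite{jiang}, the two regimes are defined by the test loss. The next statement shows that the network loses its confidence at the threshold, while the sign of its output remains correct.

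\begin{proposition}[\textbf{Classification Error}]\label{prop:error}
In either theorem, suppose that $\liminf N\cdot\SNR^2>0$. Then, on the same event, $\mathbb P_{(\bm X,y)\sim D}(yf(\bm X,\theta(T))\le0)\le(\epsilon/d)^4$.
\end{proposition}

\paragraph{Comparison with other results.}
First, take $C_p=5\sqrt M$ as in \cite{jiang}. Then $\Gamma_+=50M(M-1)$. The ratio $\Gamma_+/\Gamma_-$ equals $1$ for $M=2$ and is $1+O(M^{-1/2})$ in general. It never exceeds $3$, because it is at most $M-1$ and because $2\psi<0.51$ for $M\ge5$. The range left open by the proofs in \cite{jiang} contains $(4,1500M^3)$.

Second, Theorems 4.1 and 4.2 of \cite{jiang} state test losses $o(1)$ and $\Theta(1)$. We obtain the exponent of the first and the limit of the second.

Third, when $\SNR^2\asymp1/N$, both \cite{jiang} and \cite{zhang26} need $d_h=\widetilde\Omega(N^4\epsilon^{-2})$ and $d=\widetilde\Omega(N^6\epsilon^{-4})$. Here $d=d_h=\omega(N^2\Lambda^{13})$ is enough.

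\section{Proof Sketch}\label{sec:sketch}

This section introduces the objects used in the proofs and explains the three main steps. The appendix contains the complete arguments.

\subsection{Surrogate logits}

Divide the tokens by $\sigma_p\sqrt d$, multiply the three weight matrices by $\sigma_p\sqrt d$, and multiply $\eta$ by $\sigma_p^2d$. This preserves the outputs along the trajectory and Condition~\ref{cond}. So from now on $\sigma_p^2d=1$. Put
\begin{gather*}
s=\SNR^2,\qquad \rho=Ns/2,\qquad \lambda=C_p^2,\qquad(\lambda_1,\dots,\lambda_M)=(s,\lambda,1,\dots,1),\\
h=\frac{\eta\|\bm w_O\|_2^2}{N},\qquad \kappa=\frac{2\sigma_h^2d_h}{M\|\bm w_O\|_2^2},\qquad \bm v=\bm W_V\bm w_O .
\end{gather*}
For sample $n$, query $l$ and key $j$, we define the values, logits and attention weights by
\[
u_{nj}=y_n\langle\bm v,\bm x_{nj}\rangle,\qquad z_{nlj}=\bm x_{nl}^\top\bm W_Q\bm W_K^\top\bm x_{nj},\qquad \bm a_{nl}=\bm\varphi(\bm z_{nl}).
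\]
We also need
\[
\bar a_{nj}=\frac1M\sum_la_{nlj},\qquad \bar u_{nl}=\sum_ja_{nlj}u_{nj},\qquad \gamma_{nlj}=a_{nlj}(u_{nj}-\bar u_{nl}).
\]
The margin is $m_n=y_nf(\bm X_n,\theta)=\frac1M\sum_l\bar u_{nl}$, and $g_n=-\ell'(m_n)=1/(1+e^{m_n})$.

Let $S_y=\{n:y_n=y\}$ and $\rho_y=|S_y|s$, and let $\langle\cdot\rangle_y$ be the average over $n\in S_y$. The quantities $u_{n1}$ and $z_{n11}$ are shared by all samples of a class. We usually omit the time index, and we write $\Delta$ for the change from time $t$ to time $t+1$.

\begin{definition}[Surrogate logits]
Starting from zero, and with $y=y_n$, let
\begin{equation}\label{eq:z}
\Delta\tz_{nlj}=h\kappa\lambda_l\lambda_jg_n\gamma_{nlj}\quad\text{for }(l,j)\ne(1,1),\qquad \Delta\tz_{n11}=h\kappa s\rho_y\langle g\gamma_{11}\rangle_y .
\end{equation}
The right-hand sides are evaluated on the true trajectory. We write $\tilde{\bm a}_{nl}=\bm\varphi(\tilde{\bm z}_{nl})$.
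\end{definition}

Lemma~\ref{lem:track} shows that $z=\tz+o(1)$ in every entry, as long as the sums $\sum_thg_n\|\bm\gamma_{nl}\|_1$ are not too large. Because this is a bound on the accumulated error, we never need the sign of a single update of the true logits.

\subsection{The race between tokens}

Suppose $\rho\to\rho_\infty<\infty$, so that $s\to0$. In the time $r=ht\sqrt\kappa/2$, and with the values multiplied by $\sqrt\kappa$, every sample follows the same limiting system:
\begin{equation}\label{eq:ode}
u_1'=\rho_\infty\bar a_1,\qquad u_j'=\lambda_j\bar a_j\ \ (j\ge2),\qquad z_{lj}'=\lambda_l\lambda_j\gamma_{lj}\ \ (l,j\ge2).
\end{equation}
All variables start at zero, and the logits with $l=1$ or $j=1$ stay at zero. We say that \eqref{eq:ode} \emph{selects} token $j$ if $a_{lj}(r)\to1$ for all $l\ge2$ as $r\to\infty$.

\begin{lemma}[Outcome of the race]\label{lem:race}
\begin{enumerate}
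\item[(a)] If $2\rho_\infty>\Gamma_+$, then \eqref{eq:ode} selects token $1$.
\item[(b)] If $2\rho_\infty<\Gamma_-$ and the noise is homogeneous, then $u_2=\dots=u_M>u_1$ for $r>0$. The logits $z_{lj}$ with $l,j\ge2$ are equal and tend to $+\infty$.
\item[(c)] If $2\rho_\infty<\Gamma_-$ and the noise is not homogeneous, then \eqref{eq:ode} selects token $2$.
\end{enumerate}
\end{lemma}

The signal value is reinforced by $N/2$ samples and a noise value by only one. This gives the balance $Ns/2=\lambda$ for homogeneous noise. With one very strong noise token the balance is different. The noise queries can hardly move the logit of the signal, so the strong token gains attention as soon as its value beats the \emph{average} of the other $M-1$ values. This explains the factor $M-1$ in \eqref{eq:Gamma}.

\subsection{Three stages}

\textbf{Stage I} lasts until $ht\asymp\kappa^{-1/2}$ and is described by \eqref{eq:ode}. When $\rho\to\infty$, a direct estimate replaces this system.

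In \textbf{Stage II} the margins are still $o(1)$, and the slower signal query follows the noise queries. In the benign regime the signal value dominates all noise values, so the surrogate logits are monotone. In the harmful regime, equally strong noise tokens keep competing, and we cannot say which one wins. We instead show that each output $\langle\tilde{\bm a}_{nl},\bm u_n\rangle$ increases by at least a multiple of $\|\bm\gamma_{nl}\|_1^2$, up to small errors. This bounds the total attention that the signal ever receives.

In \textbf{Stage III} the loss converges. In the harmful regime the signal value remains $o(1)$, so the test loss stays near $\log2$. In the benign regime the signal value reaches $\log(1/\epsilon)+O(1)$. On a new sample the signal query attends to the signal, while the $M-1$ unseen noise queries attend uniformly. The signal thus has weight $\frac1M(1+\frac{M-1}M)=\frac{2M-1}{M^2}$, which is the exponent in Theorem~\ref{thm:benign}.

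\section{Conclusion}

For a two-layer Transformer with homogeneous noise, the limiting test loss drops from $\log2$ to zero at $N\cdot\SNR^2=2C_p^2$, already in nearly quadratic dimension. When $M\ge3$ and $C_p>1$, we do not decide the window $[\Gamma_-,\Gamma_+]$. Closing it appears to require a finer study of \eqref{eq:ode}. Critical constants under label noise or with small query--key initialization are further open problems.

\appendix

\section{Basic Calculation}

\subsection{Notations}

We keep the normalization and notation of Section~\ref{sec:sketch}. In addition, let
\begin{gather*}
\bar s=\max\{1,s\},\qquad \bar\rho=\max\{1,\rho\},\qquad \nu=\bar s\sigma_h^2\sqrt{d_h}\asymp\frac{\bar s\kappa}{\sqrt{d_h}},\qquad \delta=N\sqrt{\Lambda/d},\\
K_1=\kappa s,\qquad K_l=\kappa\bar s/\bar\rho\quad(l\ge2),\qquad T_{\max}=\lceil1/(h\bar\rho\epsilon^2)\rceil .
\end{gather*}
Items (2)--(4) of Condition~\ref{cond} give
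\begin{equation}\label{eq:cond1}
\nu\sqrt\Lambda=o(1),\qquad N\Lambda^6=o(\kappa),\qquad \sigma_V\sqrt{\bar s\Lambda}\lesssim d_h^{-1/4},\qquad \eta\kappa\bar s^2\Lambda^2\lesssim\nu .
\end{equation}
Together with $d\ge d_h$ they also give
\begin{equation}\label{eq:cond2}
\kappa\bar s=o(\sqrt{d_h}),\qquad \delta\le N\sqrt{\Lambda/d_h}=o(N/\kappa),\qquad h\bar\rho\lesssim d_h^{-1/2}.
\end{equation}

Let $\mathcal I$ index the two signals and the $N(M-1)$ training noise vectors. For $i\in\mathcal I$, let $\lambda_i\in\{s,\lambda,1\}$ be the weight of the position that $\bm x_i$ occupies. Let $\hat{\bm X}$ have rows $\bm x_i^\top/\sqrt{\lambda_i}$, and put
\[
\bm G=\hat{\bm X}\hat{\bm X}^\top=\bm I+\bm E,\qquad \bm U=\begin{pmatrix}\hat{\bm X}\bm W_Q\\ \hat{\bm X}\bm W_K\end{pmatrix}.
\]
The two signal rows and columns of $\bm E$ vanish. Finally, let
\[
\bar g=\frac1N\sum_ng_n,\qquad \tau_n(t)=h\sum_{t'<t}g_n(t'),\qquad \tau_{\max}=\max_n\tau_n .
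\]

We work throughout on the event of Lemma~\ref{lem:conc}, where the analysis of training is deterministic. Its conclusions are bounds of the form $O(1)$ or $o(1)$. If one of them failed, there would be a sequence of realizations such that it fails along every subsequence. We may therefore assume that $\rho\to\rho_\infty\in[0,\infty]$. Constants and $o(1)$ terms are always uniform in $n,l,j,t$.

In both theorems we take $T=\lceil C_0/(h\bar\rho\epsilon)\rceil$ for a large constant $C_0$. Note that $T\le T_{\max}$ for large $N$.

\subsection{Update Rules}

The chain rule gives $\partial m_n/\partial z_{nlj}=\gamma_{nlj}/M$ and $\Delta\bm v=h\sum_ng_ny_n\sum_j\bar a_{nj}\bm x_{nj}$. By Lemma~\ref{lem:conc}(ii), with $y=y_n$,
\begin{equation}\label{eq:u}
\Delta u_{n1}=h\rho_y\langle g\bar a_1\rangle_y\ge0,\qquad \Delta u_{nj}=h\lambda_jg_n\bar a_{nj}+O(\delta h\bar g)\quad(j\ge2).
\end{equation}
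Summing and using Lemma~\ref{lem:conc}(iv), we get at all times and for all $j$
\begin{equation}\label{eq:crude}
-C(d_h^{-1/4}+\delta\tau_{\max})\le u_{nj}\le C(d_h^{-1/4}+\bar\rho\tau_{\max}).
\end{equation}
Also, by \eqref{eq:z} and \eqref{eq:cond1},
\begin{equation}\label{eq:step}
|\Delta\tz_{nlj}|\lesssim\eta\kappa\bar s^2\max|u|=o(1)\qquad\text{whenever }\max|u|\lesssim\Lambda^2 .
\end{equation}

For the query and key matrices, define
\[
P_{ii'}=\frac{\eta\sqrt{\lambda_i\lambda_{i'}}}{NM}\sum g_n\gamma_{nlj},
\]
where the sum runs over the triples $(n,l,j)$ with $\bm x_{nl}=\bm x_i$ and $\bm x_{nj}=\bm x_{i'}$. Then
\begin{equation}\label{eq:QK}
\begin{gathered}
\Delta\bm W_Q=\hat{\bm X}^\top\bm P\hat{\bm X}\bm W_K,\qquad \Delta\bm W_K=\hat{\bm X}^\top\bm P^\top\hat{\bm X}\bm W_Q,\\
\Delta\bm U=\bm S\bm U,\qquad \bm S=\begin{pmatrix}0&\bm G\bm P\\ \bm G\bm P^\top&0\end{pmatrix}.
\end{gathered}
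\end{equation}
The surrogate logit of the pair $(i,i')$ at time $t$ equals $2\sigma_h^2d_h\sqrt{\lambda_i\lambda_{i'}}\sum_{t'<t}P_{ii'}(t')$.

\begin{lemma}[Stability of softmax]\label{lem:softmax}
For $\bm z,\bm u\in\mathbb R^M$ let $F(\bm z,\bm u)=\langle\bm\varphi(\bm z),\bm u\rangle$ and $\bm\gamma(\bm z,\bm u)=\nabla_{\bm z}F$. The entries of $\bm\gamma$ sum to zero. If $\|\bm z'-\bm z\|_\infty\le\xi\le1$, then $e^{-2\xi}\le\varphi_j(\bm z')/\varphi_j(\bm z)\le e^{2\xi}$ and
\[
\|\bm\gamma(\bm z',\bm u)-\bm\gamma(\bm z,\bm u)\|_1\le C\xi\|\bm\gamma(\bm z,\bm u)\|_1 .
\]
\end{lemma}
\begin{proof}
The bound on the ratios is immediate. With $\bm a=\bm\varphi(\bm z)$ we have $\gamma_j=a_j(u_j-F)=\sum_ka_ja_k(u_j-u_k)$. These numbers sum to zero. The left side of the last claim is at most $(e^{4\xi}-1)\sum_{j,k}a_ja_k|u_j-u_k|$. Now use $|u_j-u_k|\le|u_j-F|+|u_k-F|$.
\end{proof}

\section{Concentration Inequalities}

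We use Hoeffding's inequality, Gaussian tails, and the following two facts, valid for $x\ge1$. For a standard Gaussian vector $\bm g$ and a fixed matrix $\bm A$, the Hanson--Wright inequality \cite{rv} gives
\begin{equation}\label{eq:HW}
|\bm g^\top\bm A\bm g-\tr\bm A|\lesssim\sqrt x\|\bm A\|_F+x\|\bm A\|_\op
\end{equation}
with probability at least $1-2e^{-x}$. With the same probability, a standard Gaussian $d\times d_h$ matrix has operator norm $O(\sqrt d+\sqrt{d_h}+\sqrt x)$ \cite[Theorem 4.4.5]{vershynin}.

\begin{lemma}\label{lem:conc}
For large $N$, with probability at least $1-d^{-1}$:
\begin{enumerate}
\item[(i)] $\rho_y=(1+o(1))\rho$ for both labels;
\item[(ii)] all entries of $\bm E$ are $O(\sqrt{\Lambda/d})$;
\item[(iii)] $\bm U(0)\bm U(0)^\top=\sigma_h^2d_h(\bm I+\bm E')$, where all entries of $\bm E'$ are $O(\sqrt{\Lambda/d_h})$;
\item[(iv)] $|u_{nj}(0)|\lesssim d_h^{-1/4}$ and $\|\bm v(0)\|_2\lesssim\sigma_V\sqrt d$;
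\item[(v)] $\|\bm W_Q(0)\|_\op,\|\bm W_K(0)\|_\op\lesssim\sigma_h\sqrt d$ and $|\tr(\bm\Pi\bm W_Q(0)\bm W_K(0)^\top)|\lesssim\sigma_h^2\sqrt{dd_h\Lambda}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (i) is Hoeffding's inequality with $N=\omega(\log d)$. For the rest take $x=10\Lambda$, and note that $N,\Lambda=o(d_h)$. Item (ii) follows from \eqref{eq:HW}. Given the data, the $d_h$ columns of $\bm U(0)$ are independent Gaussian vectors with covariance $\sigma_h^2\operatorname{diag}(\bm G,\bm G)$, so \eqref{eq:HW} gives (iii). The vector $\bm v(0)$ has law $\mathcal N(0,\sigma_V^2\|\bm w_O\|_2^2\bm I)$, which gives (iv) by \eqref{eq:cond1}. The two facts above give (v). A union bound over $O(N^2)$ events finishes the proof.
\end{proof}

By \eqref{eq:cond2}, both $\bm E$ and $\bm E'$ have operator norm $o(1)$.

\section{Approximation of the Logits}

Put $\zeta=(\nu\sqrt\Lambda+\Lambda^3\sqrt{N/\kappa})^{1/2}=o(1)$. We call a time \emph{tracked} if $|z_{nlj}-\tz_{nlj}|\le\zeta$ for all $n,l,j$. At a tracked time, $a_{nlj}=(1+o(1))\ta_{nlj}$.

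\begin{lemma}[Tracking]\label{lem:track}
Suppose that for all $n,l$,
\begin{equation}\label{eq:var}
\sum_{t<t_*}hg_n\|\bm\gamma_{nl}\|_1\lesssim\frac{\Lambda}{\bar\rho\sqrt{K_l}} .
\end{equation}
Then every $t\le t_*$ is tracked. At these times $\|\bm U\|_\op\lesssim\sqrt\kappa$ and $\|\bm W_Q\|_\op,\|\bm W_K\|_\op\lesssim\sigma_h\sqrt d$.
\end{lemma}
\begin{proof}
In this proof, absolute values and inequalities of matrices are entrywise. Let $\pi_i=1$ for a signal and $\pi_i=N^{-1/2}$ for a noise vector. Let $B_{ii'}=1$ if $i,i'$ are noise tokens of the same sample, and $B_{ii'}=0$ otherwise. Put
\[
\bm J=\bm\pi\bm\pi^\top,\qquad\bm H=\bm J+N^{-1/2}\bm B,\qquad\beta=\Lambda\sqrt{N/(\kappa\bar\rho)}=o(1).
\]
We have $\|\bm\pi\|_2^2=M+1$, $\bm B\bm J\le M\bm J$ and $N^{-1}\bm B^2\le M\bm J$. Hence
\begin{equation}\label{eq:alg}
\bm H^2\lesssim\bm J,\qquad\|\bm H\|_\op\lesssim1,\qquad|\bm E|\lesssim\delta\bm J,\qquad\lambda_i\pi_i^2\lesssim\bar\rho/N .
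\end{equation}

We claim that $\sum_{t<t_*}|\bm P|\lesssim\beta\bm H$. By \eqref{eq:var}, the nonzero entries of this sum are bounded, up to constants, as follows:
\begin{align*}
l\ge2:&\quad\frac{\sqrt{\bar s}\,\Lambda}{\bar\rho\sqrt{K_l}}=\frac\beta{\sqrt N};\\
l=1,\ j\ge2:&\quad\frac{\sqrt s\,\Lambda}{\bar\rho\sqrt{K_1}}\le\frac\beta{\sqrt N};\\
l=j=1:&\quad\frac{Ns\Lambda}{\bar\rho\sqrt{K_1}}\le\sqrt2\,\beta .
\end{align*}
This proves the claim. By \eqref{eq:alg}, each block of $\sum_{t<t_*}|\bm S|$ is also at most $C\beta\bm H$.

Fix $t\le t_*$. Then $\bm U(t)=\bm\Phi(t)\bm U(0)$, where $\bm\Phi(t)=(\bm I+\bm S(t-1))\cdots(\bm I+\bm S(0))$. Expand this product as $\sum_{k\ge0}\bm\Phi_k$, where $\bm\Phi_k$ collects the terms with $k$ factors $\bm S$. We have $|\bm\Phi_k|\le(\sum|\bm S|)^k$. So the blocks of $|\bm\Phi_k||\bm\Phi_{k'}|^\top$ are at most $(C\beta)^{k+k'}\bm J$ when $k+k'\ge2$, and the blocks of $|\bm\Phi-\bm I|$ are at most $C\beta\bm H$.

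The logit of the pair $(i,i')$ is $\sigma_h^2d_h\sqrt{\lambda_i\lambda_{i'}}$ times the $(i,i')$ entry of the upper right block of $\bm\Phi\bm\Phi^\top+\bm\Phi\bm E'\bm\Phi^\top$. The terms $\bm\Phi_k\bm\Phi_{k'}^\top$ with $k+k'$ even are block diagonal. Therefore the upper right block of $\bm\Phi\bm\Phi^\top$ is
\[
2\sum_{t'<t}\bm P+\sum_{t'<t}(\bm E\bm P+\bm P\bm E)+O(\beta^3\bm J).
\]
The first term gives the surrogate logit. Three errors remain.
\begin{itemize}
\item The second term is $O(\delta\beta\bm J)$, and it vanishes unless $i$ or $i'$ is a noise index. It contributes $O(\kappa\delta\beta\sqrt{\bar\rho}/N)=O(\nu\sqrt\Lambda)$, because $\beta\sqrt{\bar\rho}=o(1)$.
\item The third term contributes $O(\kappa\beta^3\bar\rho/N)=O(\Lambda^3\sqrt{N/\kappa})$.
\item A row of $|\bm\Phi|$ with index $i$ has sum at most $1+C\beta\sqrt N\pi_i$. After multiplication by $\sqrt{\lambda_i}$, this is $O(\sqrt{\bar s}+\beta\sqrt{\bar\rho})=O(\sqrt{\bar s})$. So $\bm E'$ contributes $O(\kappa\bar s\sqrt{\Lambda/d_h})=O(\nu\sqrt\Lambda)$.
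\end{itemize}
The total error is $O(\zeta^2)$, so $t$ is tracked.

Next, $\|\bm\Phi\|_\op\le2$, which gives $\|\bm U\|_\op\lesssim\sqrt\kappa$. By \eqref{eq:QK}, the total change of the stacked matrices $\bm W_Q,\bm W_K$ is
\[
\operatorname{diag}(\hat{\bm X}^\top,\hat{\bm X}^\top)\bigg[\sum_{t'<t}\begin{pmatrix}0&\bm P(t')\\ \bm P(t')^\top&0\end{pmatrix}\bm\Phi(t')\bigg]\bm U(0).
\]
The blocks of the bracket are $O(\beta\bm H)$. So the change has operator norm $O(\beta\sqrt\kappa)=o(\sigma_h\sqrt d)$.
\end{proof}

\begin{lemma}[A new sample]\label{lem:fresh}
Suppose that \eqref{eq:var} holds, $t\le t_*$ and $\tau_{\max}(t)\lesssim\Lambda$. For a new sample, the noise values $\langle\bm v,\bm x_j\rangle$, $j\ge2$, are centered Gaussian variables with variance $o(1)$. With probability at least $1-e^{-4\Lambda}$ over this sample, they are all $o(\sqrt{N/\kappa})$, and all logits other than the signal--signal logit are $o(1)$.
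\end{lemma}
\begin{proof}
The formula for $\Delta\bm v$ and $\|\hat{\bm X}\|_\op\lesssim1$ give $\|\bm\Pi\bm v\|_2\lesssim\sigma_V\sqrt d+\sqrt N\Lambda$. The noise values thus have standard deviation $O(\sigma_V+\Lambda\sqrt{N/d})$. After multiplication by $\sqrt\Lambda$, this is $o(\sqrt{N/\kappa})$ by \eqref{eq:cond1} and \eqref{eq:cond2}.

The query and key of a signal have norm $O(\sqrt{\kappa s})$. A logit between a signal and a new noise token is therefore a centered Gaussian variable with standard deviation $O(\sigma_h\sqrt{\kappa s})=O(\nu)$.

For two noise tokens, put $\bm W=\bm W_Q\bm W_K^\top$. Then $\|\bm W\|_\op/d\lesssim\sigma_h^2$ and $\|\bm W\|_F/d\lesssim\sigma_h^2\sqrt{d_h}\le\nu$. By \eqref{eq:QK}, the matrix $\bm W(t)-\bm W(0)$ has rank $O(N)$. Hence
\[
|\tr(\bm\Pi\bm W)|/d\lesssim N\sigma_h^2+\sigma_h^2\sqrt{d_h\Lambda/d}\lesssim\nu .
\]
Gaussian tails and \eqref{eq:HW} with $x=5\Lambda$ now bound all these logits by $O(\nu\sqrt\Lambda)=o(1)$.
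\end{proof}

\section{Stage I: The Limiting System}

In this section $\rho_\infty<\infty$. The system \eqref{eq:ode} is smooth and satisfies $0\le u_j\le Cr$, so it has a unique solution for all $r\ge0$.

\begin{lemma}[Convergence to the limiting system]\label{lem:euler}
Fix $r_1>0$ and let $t_1=\lceil2r_1/(h\sqrt\kappa)\rceil$. Then \eqref{eq:var} holds with $t_*=t_1$. Uniformly over $n$ and $t\le t_1$, the pair $(\sqrt\kappa\,\bm u_n,\tilde{\bm z}_n)$ differs by $o(1)$ from the solution of \eqref{eq:ode} at $r=ht\sqrt\kappa/2$.
\end{lemma}
\begin{proof}
By \eqref{eq:cond2}, $d_h^{-1/4}=o(\kappa^{-1/2})$. For $t\le t_1$, \eqref{eq:crude} gives $|u_{nj}|\lesssim\kappa^{-1/2}$, and so $g_n=\frac12+o(1)$. The left side of \eqref{eq:var} is $O(1/\kappa)$ and $K_l\lesssim\kappa$. Thus \eqref{eq:var} holds, and these times are tracked.

Since $s\to0$ and $\delta\to0$, equations \eqref{eq:z} and \eqref{eq:u} form an Euler scheme for \eqref{eq:ode}. Its step is $\Delta r=h\sqrt\kappa/2=o(1)$, and its drift has error $o(1)$. The only other difference is that the drift of $u_1$ is averaged over a class. Averaging does not increase the maximum distance to a solution common to all samples. This distance $e_t$ therefore satisfies $e_0=o(1)$ and $e_{t+1}\le(1+C\Delta r)e_t+o(\Delta r)$. Hence $e_t=o(1)$ for $t\le t_1$.
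\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:race}]
In this proof we write $\rho$ for $\rho_\infty$. As $r\to0$ we have $u_1=\rho r/M+o(r)$ and $u_j=\lambda_jr/M+o(r)$ for $j\ge2$. In each case below, the stated strict inequalities hold for small $r>0$ by these expansions. We show that they cannot fail for a first time.

\emph{Homogeneous noise.} By symmetry, the logits with $l,j\ge2$ are equal, and so are the noise values. Let $p=a_{21}$, so that $\bar a_1=M^{-2}+(M-1)p/M$. Then
\[
p'=\frac{\lambda^2p^2(1-p)^2}{M-1}(u_1-u_2),\qquad(u_1-u_2)'=\rho\bar a_1-\lambda\frac{1-\bar a_1}{M-1}.
\]
Let $\rho>\lambda$. While $u_1>u_2$, the weight $p$ increases, so $\bar a_1\ge1/M$ and $(u_1-u_2)'\ge(\rho-\lambda)/M$. Thus $u_1-u_2\ge cr$ for all $r$, and $p\to1$. For $\rho<\lambda$ all signs reverse and $p\to0$. This proves (b) and the homogeneous case of (a).

\emph{The case $\rho>(M-1)\lambda$.} While $u_j<\bar u_l$ for all $l,j\ge2$, the logits are nonpositive. Then $a_{l1}\ge a_{lk}$ for all $k$, $u_1\ge\rho r/M$ and $u_j\le\lambda u_1/\rho$. Consequently
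\[
\bar u_l-u_j=\sum_ka_{lk}(u_k-u_j)\ge a_{l1}\big(u_1-(M-1)u_j\big)\ge cr .
\]
So the inequalities persist, and $z_{lj}'\le-cre^{z_{lj}}$. Hence $z_{lj}\to-\infty$, which completes (a).

For (c), we have $M\ge3$ and $\lambda>1$, and tokens $3,\dots,M$ behave identically. For a row $l\ge2$, write $x=z_{l2}$, $y=z_{l3}$ and $(p,b,q)=(a_{l1},a_{l2},a_{l3})$. Let
\[
w=\frac{pu_1+(M-2)qu_3}{1-b}
\]
be the attention-weighted mean value of the tokens other than $2$. Then
\begin{equation}\label{eq:xy}
x'=\lambda_l\lambda b(u_2-\bar u_l)=\lambda_l\lambda b(1-b)(u_2-w),\qquad y'=\lambda_lq(u_3-\bar u_l).
\end{equation}

\emph{The case $\rho<\lambda$.} While $x>\max\{0,y\}$ in every row $l\ge2$, token $2$ has the largest weight. Then $u_2\ge\lambda r/M$ and $\max\{u_1,u_3\}\le\max\{\rho,1\}u_2/\lambda$. So $x'\ge crb(1-b)$. Since $q(u_3-\bar u_l)\le b(u_2-\bar u_l)$, we also have $(x-y)'\ge(1-1/\lambda)x'$. Thus the inequalities persist and $b$ increases. A limit of $b$ below $1$ would force $x\to\infty$ and $x-y\to\infty$, a contradiction.

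\emph{The case $\lambda\le\rho\le\sigma(M-1)\lambda$, where $\sigma=1-2\psi>0$.} Note that $1/\lambda\le\psi^2$. Suppose that on $(0,r_*)$, in every row $l\ge2$,
\begin{equation}\label{eq:odeboot}
w<(1-\psi)u_2\qquad\text{and}\qquad u_3<\bar u_l .
\end{equation}
On $[0,r_*]$, $x$ increases and $y$ decreases. Hence $q\le p\le b$ and
\[
\lambda r/M\le u_2\le\lambda r,\qquad u_1\le\rho u_2/\lambda,\qquad u_3\le\min\{u_1/\rho,\ u_2/\lambda\}.
\]
In particular $u_3<\bar u_l$ at $r_*$. Since $p/(1-b)\le e^{-y}/(M-1)$,
\begin{equation}\label{eq:w}
w\le(\sigma e^{-y}+\psi^2)u_2 .
\end{equation}
Put $r_0=M\sqrt{20/\psi}/\lambda$. We check the first inequality of \eqref{eq:odeboot} at $r_*$ in two cases.

First let $r_*\le15Mr_0$. We have $e^x(1-b)\le(M-1)e^xp\le M-1$, so \eqref{eq:xy} gives $(e^x)'\le\lambda^3Mr$. Therefore
\[
e^x\le1+2250\lambda M^5/\psi\le(5MC_p)^5 .
\]
Also $\frac q{b(1-b)}=\frac qb+\frac q{1-b}\le e^{-x}+\frac1{M-1}$ and $\bar u_l-u_3\le u_2$. So \eqref{eq:xy} gives $-y'\le(e^{-x}+\frac1{M-1})x'/(\lambda\psi)$. Integrating and using the definition of $\psi$,
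\[
-y\le\frac{1+x/(M-1)}{\lambda\psi}\le\psi .
\]
The power series of the exponential gives $(1-2\psi)e^\psi\le1-\psi-\frac32\psi^2$. So \eqref{eq:w} yields $w<(1-\psi)u_2$.

Now let $r_*>15Mr_0$. Since $y$ decreases,
\[
b'\ge b(1-b)x'\ge\lambda^2\psi r\,b^2(1-b)^2/M .
\]
The integral of $b^{-2}(1-b)^{-2}\le2b^{-2}+2(1-b)^{-2}$ over $[\frac1M,1-\frac1{4M}]$ is at most $10M=\lambda^2\psi r_0^2/(2M)$. Hence $b\ge1-\frac1{4M}$ for $r\ge r_0$. From then on, $\bar a_1\le\frac{M+3}{4M^2}\le\frac1{2M}$ and $\bar a_2\ge\frac{11}{12}\cdot\frac{M-1}M$. It follows that
\[
\Big(\frac23\sigma u_2-u_1\Big)'\ge\sigma\lambda\frac{M-1}M\Big(\frac{11}{18}-\frac12\Big)\ge\frac{\sigma\lambda}{14}.
\]
As $u_1(r_0)\le\sigma M\lambda r_0$, we get $u_1\le\frac23\sigma u_2$ at $r_*$. So $w\le\max\{u_1,u_3\}<(1-\psi)u_2$.

Thus \eqref{eq:odeboot} holds for all $r>0$, and the lower bound on $b'$ gives $b\to1$.
\end{proof}

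For later use, put $\alpha=(M^2-M+1)/M^2$ and fix constants $\vartheta_1,\vartheta_2$ with
\[
\vartheta_0:=\frac{1-\alpha}\alpha=\frac{M-1}{M^2-M+1}<\vartheta_1<\vartheta_2<\frac1M .
\]
The signal row is uniform in \eqref{eq:ode}. So if token $j$ is selected, then
\begin{equation}\label{eq:limits}
\bar a_j\to\alpha\qquad\text{and}\qquad\bar a_k\to M^{-2}\quad(k\ne j).
\end{equation}

\section{Benign Overfitting}

In this section $2\rho_\infty>\Gamma_+$. Thus $\rho_\infty>\lambda$, $\bar\rho=\rho$ for large $N$, and $K_l\gtrsim\kappa/N\to\infty$ for every $l$.

\subsection{End of Stage I}

\begin{lemma}\label{lem:entry}
There is $t_1\ge1$ such that \eqref{eq:var} holds with $t_*=t_1$ and, at time $t_1$, for all $n,l$ and all $j\ge2$:
\begin{enumerate}
\item[(a)] $u_{n1}\asymp h\rho t_1$, $d_h^{-1/4}=o(u_{n1})$ and $K_lu_{n1}^2\lesssim1$;
\item[(b)] $u_{nj}\le\vartheta_1u_{n1}$, $\ta_{nl1}\ge1/M-o(1)$ and $\tz_{n1j}=o(1)$;
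\item[(c)] the number $\alpha_1=\min_n\frac1M\sum_l\ta_{nl1}$ satisfies $\lambda(1-\alpha_1)\le\vartheta_1\rho\alpha_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\rho_\infty<\infty$. By Lemma~\ref{lem:race}(a) and \eqref{eq:limits}, the ratios $u_j/u_1$ and $\lambda(1-\bar a_1)/(\rho_\infty\bar a_1)$ in \eqref{eq:ode} have limits at most $\vartheta_0$. Apply Lemma~\ref{lem:euler} with a large constant $r_1$.

Let $\rho_\infty=\infty$. Put $u_*=(d_h\nu)^{-1/4}$ and $t_1=\lceil u_*/(h\rho)\rceil$. Then $d_h^{-1/4}=o(u_*)$, $h\rho=o(u_*)$ and
\[
K_lu_*^2\le\kappa\bar su_*^2\asymp\sqrt\nu=o(1).
\]
For $t\le t_1$, \eqref{eq:crude} gives $|u_{nj}|\lesssim u_*=o(1)$. So the left side of \eqref{eq:var} is $O(u_*^2/\rho)$, and \eqref{eq:var} holds. By \eqref{eq:z}, $|\tz_{nlj}|\lesssim\kappa\bar su_*^2=o(1)$. All attention weights are therefore $1/M+o(1)$. Now \eqref{eq:u} gives $u_{n1}(t_1)\asymp u_*$ and $u_{nj}(t_1)=o(u_*)$ for $j\ge2$. Item (c) holds because $\rho\to\infty$.
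\end{proof}

\subsection{Stages II and III}

\begin{lemma}\label{lem:benign}
The bound \eqref{eq:var} holds with $t_*=T_{\max}$. For $t_1\le t\le T_{\max}$ and $j\ge2$,
\[
e^{u_{n1}}-1\asymp h\rho t,\qquad m_n=u_{n1}+o(1),\qquad\ta_{nlj}\lesssim\frac1{1+K_lu_{n1}^2},\qquad\tau_{\max}\lesssim\frac\Lambda\rho .
\]
\end{lemma}
\begin{proof}
Put $c_0=(1/M-\vartheta_2)/2$ and consider the following statement, for all $n$ and $j\ge2$:
\[
\text{$t$ is tracked},\qquad|m_n-u_{n1}|\le1,\qquad-c_0u_{n1}\le u_{nj}\le\vartheta_2u_{n1}.\tag{B}
\]
Let $t_*\in[t_1,T_{\max}]$ and assume (B) on $[t_1,t_*)$. We prove the conclusions up to time $t_*$, and we prove (B) at $t_*$. The lemma then follows by induction. Fix a class $y$, write $u=u_{n1}$ for $n\in S_y$, and put $g_*=1/(1+e^u)$. By (B), $g_n\asymp g_*$.

\emph{Signs.} Suppose that $\ta_{nl1}\ge1/M-o(1)$ for all $n,l$. Then (B) gives $\bar u_{nl}-u_{nj}\asymp u$ for $j\ge2$, and hence
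\begin{equation}\label{eq:signs}
-\gamma_{nlj}\asymp\ta_{nlj}u,\qquad\gamma_{nl1}=\sum_{j\ge2}|\gamma_{nlj}| .
\end{equation}
By \eqref{eq:z}, $\tz_{nl1}$ increases and the other $\tz_{nlj}$ decrease. So $\ta_{nl1}$ increases. Starting from Lemma~\ref{lem:entry}(b), these facts hold throughout $[t_1,t_*)$.

\emph{Growth of the signal value.} By \eqref{eq:u}, $\Delta u\asymp h\rho g_*=o(1)$, and so $\Delta e^u\asymp h\rho$. With Lemma~\ref{lem:entry}(a), this gives $e^u-1\asymp h\rho t$ up to $t_*$. In particular $u\lesssim\Lambda$ and $\Delta u\lesssim u$, and the signal values of the two classes are comparable. Moreover $\tau_n\lesssim u/\rho$. Thus $\tau_{\max}\lesssim u/\rho\lesssim\Lambda/\rho$.

\emph{Decay of the attention on noise.} Since $\ta_{nl1}\asymp1$, we have $\ta_{nlj}\asymp e^{\tz_{nlj}-\tz_{nl1}}$. We claim that for $j\ge2$,
\begin{equation}\label{eq:gap}
\Delta(\tz_{nl1}-\tz_{nlj})\gtrsim K_l\,h\rho g_*\,\ta_{nlj}u .
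\end{equation}
For $l\ge2$, the left side is $h\kappa\lambda_lg_n(s\gamma_{nl1}-\lambda_j\gamma_{nlj})$, and \eqref{eq:signs} gives the claim. For $l=1$, equations \eqref{eq:z}, \eqref{eq:step} and \eqref{eq:signs} give
\[
\Delta e^{-\tz_{n1j}}\asymp h\kappa sg_*ue^{-\tz_{n11}} .
\]
The right side is the same for all $n\in S_y$ and $j\ge2$, and $\tz_{n1j}(t_1)=o(1)$. So the weights $\ta_{n1j}$ are comparable over these $n$ and $j$. Hence $\langle g\gamma_{11}\rangle_y\gtrsim g_*\ta_{n1j}u$, and the update of $\tz_{n11}$ gives \eqref{eq:gap}.

It follows that $\Delta e^{\tz_{nl1}-\tz_{nlj}}\gtrsim K_lu\Delta u\gtrsim K_l\Delta(u^2)$. We sum this and use $K_lu(t_1)^2\lesssim1$. The result is $\ta_{nlj}\lesssim1/(1+K_lu^2)$ up to $t_*$.

\emph{Closing the induction.} On $[t_1,t_*)$ we now have
\begin{equation}\label{eq:small}
\|\bm\gamma_{nl}\|_1+|\bar u_{nl}-u|\lesssim\frac u{1+K_lu^2}\le K_l^{-1/2}=o(1).
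\end{equation}
Together with $\tau_{\max}\lesssim\Lambda/\rho$ and Lemma~\ref{lem:entry}, this proves \eqref{eq:var}. So $t_*$ is tracked. It also gives $g_n=(1+o(1))g_*$. By \eqref{eq:u}, the monotonicity of $\ta_{nl1}$, and Lemma~\ref{lem:entry}(c),
\[
\Delta u_{nj}\le(1+o(1))h\lambda g_*(1-\alpha_1)+C\delta h\bar g\le(\vartheta_1+o(1))\Delta u+C\delta h\bar g .
\]
Since $d_h^{-1/4}+\delta\tau_{\max}=o(u)$, summation and \eqref{eq:crude} give $-o(u)\le u_{nj}\le(\vartheta_1+o(1))u$ at $t_*$. Then \eqref{eq:small} also holds at $t_*$. This gives $m_n=u+o(1)$ and completes (B).
\end{proof}

\subsection{Population Loss}

\begin{proof}[Proof of Theorem~\ref{thm:benign}]
At time $T$, Lemma~\ref{lem:benign} gives $e^{m_n}\asymp C_0/\epsilon$, with constants that do not depend on $C_0$. So $c\epsilon\le L_S\le\epsilon$ if $C_0$ is large. Moreover, the signal value of each class is $u=\log(1/\epsilon)+O(1)$.

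We next show that the signal--signal logit diverges. The entries of $\bm\gamma_{n1}$ sum to zero, so \eqref{eq:z} gives the conservation law
\[
\frac{\tz_{11}}{\rho_y}+\Big\langle\sum_{j\ge2}\frac{\tz_{1j}}{\lambda_j}\Big\rangle_y=0 ,
\]
where $\tz_{11}$ is the common value of $\tz_{n11}$ on $S_y$. By Lemma~\ref{lem:benign}, $A=\min_{n,\,j\ge2}(\tz_{n11}-\tz_{n1j})\to\infty$. Hence
\[
\tz_{11}\Big(\frac1{\rho_y}+\sum_{j\ge2}\frac1{\lambda_j}\Big)\ge A\sum_{j\ge2}\frac1{\lambda_j}.
\]
As $\rho_y\gtrsim1$, we get $\tz_{11}\to\infty$. By tracking, the true logit also diverges.

Take a new sample in the event of Lemma~\ref{lem:fresh}. Its signal query gives weight $1-o(1)$ to the signal. Each noise query gives weight $1/M+o(1)$ to the signal. Therefore
\[
yf(\bm X,\theta(T))=\Big(\frac{2M-1}{M^2}+o(1)\Big)\log\frac1\epsilon .
\]
For every sample, the loss is at most $1+|u|+\sum_{j\ge2}|\langle\bm v,\bm x_j\rangle|$, which has second moment $O(\Lambda^2)$. By the Cauchy--Schwarz inequality, the complementary event contributes $O(\Lambda e^{-2\Lambda})=o(\epsilon)$ to $L_D$. Since $(2M-1)/M^2<1$, the theorem follows.
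\end{proof}

\section{Harmful Overfitting}

In this section $2\rho_\infty<\Gamma_-$. Thus $\bar\rho\asymp1$, $\bar s=1$ for large $N$, and $K_l\asymp\kappa\lambda_l$. Put
\[
\tau=ht/2,\qquad\chi=(N\Lambda^2/\kappa)^{1/8},\qquad\hat\tau=\min\{\tau,\chi\},\qquad\phi_{nl}=\langle\tilde{\bm a}_{nl},\bm u_n\rangle .
\]
By \eqref{eq:cond1} and \eqref{eq:cond2}, $\chi=o(1)$, $\kappa^{-1/2}=o(\chi^2)$ and $\delta\Lambda^2=o(\chi)$. Stage II ends when $\tau$ reaches $\chi$.

\subsection{End of Stage I}

We choose a small constant $\xi\in(0,1/M)$ and a large constant $r_1$ as follows.
\begin{itemize}
\item For homogeneous noise, choose $\xi$ with $\rho_\infty(M^{-2}+\xi)<\lambda M^{-2}$. By Lemma~\ref{lem:race}(b), choose $r_1$ with $a_{l1}(r_1)\le\xi$ for $l\ge2$.
\item Otherwise, choose $\xi$ with $(M-1)(M^{-2}+\xi)<\vartheta_1(\alpha-\xi)$. Choose $r_1$ with $a_{l2}(r_1)\ge1-\xi$ for $l\ge2$ and $u_j(r_1)<\vartheta_1u_2(r_1)$ for $j\ne2$. This is possible by Lemma~\ref{lem:race}(c), \eqref{eq:limits} and $\rho_\infty\le(M-1)\lambda$.
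\end{itemize}
Let $t_1$ be the time given by Lemma~\ref{lem:euler}, so that $\tau(t_1)\asymp\kappa^{-1/2}$.

\subsection{Stages II and III}

\begin{lemma}\label{lem:harmful}
The bound \eqref{eq:var} holds with $t_*=T_{\max}$. For $0\le t\le T_{\max}$,
\[
|u_{n1}|\lesssim\chi^2,\qquad\tau_{\max}\lesssim\Lambda,\qquad a_{nl1}\le1-c,\qquad m_n\ge-1 .
\]
\end{lemma}
\begin{proof}
Up to time $t_1$, the claims follow from Lemma~\ref{lem:euler}. For a small constant $c_0$, chosen at the end, consider the following statements for all $n,l$:
\begin{enumerate}
\item[(H1)] $t$ is tracked and $\tau_{\max}\le\Lambda^2$;
\item[(H2)] $\bar u_{nl}\ge(1+c_0)|u_{n1}|+c_0\hat\tau$;
\item[(H3)] if the noise is not homogeneous and $\tau\le\chi$, then $u_{nj}\le\vartheta_2u_{n2}$ for $j\ne2$.
\end{enumerate}
Let $t_*\in[t_1,T_{\max}]$ and assume these on $[t_1,t_*)$. We prove the conclusions up to $t_*$, and we prove (H1)--(H3) at $t_*$.

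On $[t_1,t_*]$, \eqref{eq:crude} gives $-o(\hat\tau)\le u_{nj}\lesssim\Lambda^2$. So \eqref{eq:step} applies. By Lemma~\ref{lem:softmax}, any two logit vectors at distance $o(1)$ satisfy
\begin{equation}\label{eq:compare}
F(\bm z',\bm u_n)=(1+o(1))F(\bm z,\bm u_n)+o(\hat\tau).
\end{equation}

\emph{Step 1: signs.} By (H2), $\gamma_{nl1}<0$ for all $n,l$. By \eqref{eq:z}, on $[t_1,t_*]$,
\begin{equation}\label{eq:mono}
\tz_{nl1}\ \text{decreases},\qquad\sum_{j\ge2}\tz_{nlj}/\lambda_j\ \text{increases}.
\end{equation}
At $t_1$ the first quantity is $o(1)$ and the second is bounded. Hence $\max_{j\ge2}\tz_{nlj}\ge-C$ and $\ta_{nl1}\le1-c$.

\emph{Step 2: an energy inequality.} A superscript $+$ denotes time $t+1$. By the mean value theorem,
\[
\Delta\phi_{nl}=\langle\bm\gamma^*,\Delta\tilde{\bm z}_{nl}\rangle+\langle\tilde{\bm a}_{nl}^+,\Delta\bm u_n\rangle,\qquad\bm\gamma^*=\bm\gamma(\bm z^*,\bm u_n),
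\]
where $\bm z^*$ lies between $\tilde{\bm z}_{nl}$ and $\tilde{\bm z}_{nl}^+$. In particular, $\bm z^*$ is within $o(1)$ of $\bm z_{nl}$.

By (H2) and \eqref{eq:compare}, $\gamma_1^*<0$. So $\gamma_1^*\Delta\tz_{nl1}\ge0$, and this includes the shared logit $l=1$. For the other coordinates, $\sum_{j\ge2}|\gamma_{nlj}|\ge\frac12\|\bm\gamma_{nl}\|_1$. Thus Lemma~\ref{lem:softmax} gives
\[
\sum_{j\ge2}\lambda_j\gamma_j^*\gamma_{nlj}\ge\sum_{j\ge2}\gamma_{nlj}^2-o(\|\bm\gamma_{nl}\|_1^2)\ge c\|\bm\gamma_{nl}\|_1^2 .
\]
Finally, $\bar a_{nj}\ge a_{nlj}/M\ge(1-o(1))\ta_{nlj}^+/M$. Combining these bounds with \eqref{eq:z} and \eqref{eq:u}, we obtain
\begin{equation}\label{eq:energy}
\begin{split}
\Delta\phi_{nl}\ge{}&cK_lhg_n\|\bm\gamma_{nl}\|_1^2+\ta_{nl1}^+\Delta u_{n1}\\
&+(1-o(1))\frac{hg_n}M\sum_{j\ge2}\lambda_j(\ta_{nlj}^+)^2-C\delta h\bar g .
\end{split}
\end{equation}

\emph{Step 3: proof of (H1).} By Step 1, the third term of \eqref{eq:energy} is at least $chg_n$. Summing gives $\phi_{nl}\ge c\tau_n-o(1)$. By \eqref{eq:compare}, $m_n\ge c\tau_n-1$ at tracked times in $[t_1,t_*]$. Thus $\Delta\tau_n\le he^{1-c\tau_n}$, and so $\Delta e^{c\tau_n}\lesssim h$. This gives $\tau_{\max}\lesssim\log(2+ht)\lesssim\Lambda$ up to $t_*$.

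Now $\phi_{nl}\lesssim\Lambda$ by \eqref{eq:crude}. Summing \eqref{eq:energy} again gives
\[
\sum_{t_1\le t<t_*}hg_n\|\bm\gamma_{nl}\|_1^2\lesssim\Lambda/K_l .
\]
The Cauchy--Schwarz inequality and $\tau_n\lesssim\Lambda$, together with Lemma~\ref{lem:euler} for $t<t_1$, yield \eqref{eq:var}. So $t_*$ is tracked, and (H1) holds at $t_*$.

\emph{Step 4: the signal value stays small.} The initial value and the steps with $\tau<\chi^2$ contribute $O(\chi^2)$ to $u_{n1}$. For $\tau\ge\chi^2$, (H2) gives $a_{nl1}\le|\gamma_{nl1}|/(c_0\chi^2)$. We have $K_1\lesssim K_l$ and $\rho/\sqrt{K_1}\lesssim\sqrt{N/\kappa}$. So \eqref{eq:u} and \eqref{eq:var} give, up to $t_*$,
\begin{equation}\label{eq:signalsmall}
|u_{n1}|\lesssim\chi^2+\frac{\rho\Lambda}{\chi^2\sqrt{K_1}}\lesssim\chi^2+\frac{\Lambda\sqrt{N/\kappa}}{\chi^2}=2\chi^2 .
\end{equation}

\emph{Step 5: the gap during Stage II.} For $t\ge t_1$ with $\tau\le\chi$, \eqref{eq:crude} gives $|u_{nj}|\le C_1\tau=o(1)$. Hence $hg_n=(1+o(1))\Delta\tau$. We claim that at such times $t\le t_*$,
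\begin{equation}\label{eq:stage2}
\phi_{nl}-u_{n1}\ge c_1\tau ,
\end{equation}
where $c_1$ and $C_1$ do not depend on $c_0$.

Suppose first that the noise is homogeneous. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\ta_{nl1}\le\bigg[1+(M-1)\exp\Big(\frac1{M-1}\sum_{j\ge2}\tz_{nlj}-\tz_{nl1}\Big)\bigg]^{-1}.
\end{equation}
By \eqref{eq:mono}, the right side decreases. At $t_1$ it is $1/M+o(1)$ for $l=1$, and at most $\xi+o(1)$ for $l\ge2$. So $\bar a_{n1}\le M^{-2}+\xi+o(1)$. Also,
\[
\sum_{j\ge2}(\ta_{nlj}^+)^2\ge\frac{(1-\ta_{nl1}^+)^2}{M-1}\ge(1-o(1))\frac{1-\ta_{nl1}^+}M .
\]
Then \eqref{eq:u} and \eqref{eq:energy} give
\[
\Delta(\phi_{nl}-u_{n1})\ge(1-\ta_{nl1}^+)\big(\lambda M^{-2}-\rho_\infty(M^{-2}+\xi)-o(1)\big)\Delta\tau\ge c\,\Delta\tau .
\]
At $t_1$, \eqref{eq:stage2} holds by Lemmas~\ref{lem:race}(b) and~\ref{lem:euler}. So it holds throughout.

Suppose now that the noise is not homogeneous. At $t_1$ we have $\ta_{nl2}\ge1/M-o(1)$ for all $n,l$, and $u_{n2}\ge c\tau$. Whenever these bounds hold,
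\[
\bar u_{nl}\ge(1/M-o(1))u_{n2}>\vartheta_2u_{n2}.
\]
By (H3), we then have $\gamma_{nlj}<0$ for $j\ne2$ and $\gamma_{nl2}>0$. So $\tz_{nl2}$ and $\ta_{nl2}$ increase, and $\Delta u_{n2}\ge c\Delta\tau$. The bounds therefore persist, and $\bar a_{n2}\ge\alpha-\xi-o(1)$.

In the signal row, \eqref{eq:mono} gives
\[
\sum_{j\ge2}\tz_{n1j}=\sum_{j\ge2}\frac{\tz_{n1j}}{\lambda_j}+\Big(1-\frac1\lambda\Big)\tz_{n12}\ge-o(1).
\]
So $\ta_{n11}\le1/M+o(1)$ by \eqref{eq:jensen}, and $\bar a_{n1}\le M^{-2}+\xi+o(1)$. For $j\ge3$ we have $\bar a_{nj}\le1-\alpha+\xi+o(1)$. Recall that $1-\alpha=(M-1)/M^2$ and $\rho_\infty\le(M-1)\lambda$. For every $j\ne2$, \eqref{eq:u} and the choice of $\xi$ now give
\[
\Delta u_{nj}\le\big(\lambda(M-1)(M^{-2}+\xi)+o(1)\big)\Delta\tau\le\vartheta_1\Delta u_{n2}.
\]
Thus $u_{nj}\le\vartheta_1u_{n2}$, which proves (H3) at $t_*$. It also gives $\phi_{nl}-u_{n1}\ge(1/M-\vartheta_1-o(1))u_{n2}$, which proves \eqref{eq:stage2}.

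\emph{Step 6: proof of (H2).} Choose $c_0$ with $c_0(1+C_1)<c_1/2$. If $\tau(t_*)\le\chi$, then \eqref{eq:compare}, \eqref{eq:stage2} and $u_{n1}\ge-o(\tau)$ give $\bar u_{nl}\ge|u_{n1}|+(c_1-o(1))\tau$. This implies (H2).

If $\tau(t_*)>\chi$, apply \eqref{eq:stage2} at the last time with $\tau\le\chi$. After that time, \eqref{eq:energy} shows that $\phi_{nl}$ can decrease by at most $C\delta\Lambda=o(\chi)$ in total. So $\bar u_{nl}\ge(c_1-o(1))\chi$ at $t_*$. By \eqref{eq:signalsmall}, $|u_{n1}|=o(\chi)$. Again (H2) follows, and the induction is complete.
\end{proof}

\subsection{Population Loss}

\begin{proof}[Proof of Theorem~\ref{thm:harmful}]
We first bound the training loss. By Lemmas~\ref{lem:track} and~\ref{lem:harmful}, up to time $T_{\max}$ the training queries and keys have norm $O(\sqrt\kappa)$, and the values are $O(\Lambda)$. By convexity, the same holds on the segment between consecutive iterates.

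The tokens have norm $O(1)$. So on this segment, as a function of $\theta$, each logit has gradient $O(\sqrt\kappa)$ and Hessian $O(1)$. Each value is linear with gradient $O(1)$. The first two derivatives of the softmax and of $\ell$ are bounded. Hence
\[
\|\nabla m_n\|_2\lesssim\Lambda\sqrt\kappa,\qquad\|\nabla^2m_n\|_\op\lesssim\Lambda\kappa,\qquad\|\nabla^2L_S\|_\op\lesssim\Lambda^2\kappa=o(1/\eta).
\]
Taylor's formula then gives $\Delta L_S\le-\frac\eta2\|\nabla L_S\|_2^2$.

We keep only the noise component of the gradient in $\bm W_V$. Since $\bm G\succeq\bm I/2$ and $\bar a_{n1}\le1-c$,
\[
\|\nabla L_S\|_2^2\gtrsim\frac1{N^2}\sum_ng_n^2\sum_{j\ge2}\bar a_{nj}^2\gtrsim\frac{\bar g^2}N .
\]
As $m_n\ge-1$, we have $\ell(m_n)\le(1+e)g_n$. Therefore $\Delta L_S\le-chL_S^2$, and $L_S(\theta(t))\le1/(cht)$. This is at most $\epsilon$ at time $T$ if $C_0$ is large.

For the test loss, note that $f$ is a convex combination of the numbers $\langle\bm v,\bm x_j\rangle$, and that $\ell$ is $1$-Lipschitz. By Lemmas~\ref{lem:fresh} and~\ref{lem:harmful}, uniformly over $t\le T$,
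\[
|L_D(\theta(t))-\log2|\le\max_n|u_{n1}|+\sum_{j\ge2}\mathbb E|\langle\bm v,\bm x_j\rangle|=o(1).\qedhere
\]
\end{proof}

\section{Classification Error}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
We first show that $u_{n1}(T)\gtrsim\sqrt{N/\kappa}$. In the benign regime this follows from Lemma~\ref{lem:benign}.

In the harmful regime with $\rho_\infty>0$, put $\tau'=K_1^{-1/2}\asymp\sqrt{N/\kappa}$. While $ht/2\le\tau'$, \eqref{eq:crude} gives $|u_{nj}|\lesssim\tau'=o(1)$. Then \eqref{eq:z} gives $|\tz_{n1j}|\lesssim K_1\tau'^2=1$ for all $j$. These times are tracked, so $a_{n11}\ge c$ and $g_n\ge c$. By \eqref{eq:u}, the signal value reaches $c\tau'-Cd_h^{-1/4}\gtrsim\sqrt{N/\kappa}$ before time $T$. It never decreases afterwards.

Now take a new sample in the event of Lemma~\ref{lem:fresh}, which has probability at least $1-(\epsilon/d)^4$. Each noise query gives weight $1/M+o(1)$ to the signal, and all noise values are $o(\sqrt{N/\kappa})$. Hence $yf(\bm X,\theta(T))>0$.
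\end{proof}

\end{document}
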